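# The Price of Coordinate-Wise Knockoffs in Testing for Regression Heteroskedasticity with a Hölder Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi (2022) tests whether a feature affects the conditional variance of a response by comparing the feature with a coordinate-wise knockoff. Unlike an original model-X knockoff, such a knockoff need not be exchangeable with the feature. We show that this relaxation changes the minimax rate. We assume that the mean is $\beta$-Hölder, $\beta\le1$, in $d$ known features including the tested one, and that these features and the knockoff have an unknown density bounded above and below. The standard deviation is bounded, nondecreasing in the tested feature, and otherwise arbitrary. One knockoff is observed per observation. Root-$n$ detection is then possible exactly when $d\le4\beta$. For $d>4\beta$, the smallest detectable signal is $n^{-2\beta/d+o(1)}$ with coordinate-wise knockoffs, and it is smaller by a power of $n$ with exchangeable knockoffs. The exchangeable rate is $n^{-4\beta/(d+1+4\beta)+o(1)}$ when $d\ge4\beta+3$; for the at most three remaining values of $d$, our bounds on it do not match. For every $d>4\beta$, knowing the feature distribution gains a further power of $n$.

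## 1 Introduction

A test for heteroskedasticity has to separate variation in the noise from unexplained variation in the mean. The variance difference (VD) test of Chi (2022) centers the response by random forests and then uses a knockoff feature as a negative control. A distinctive part of that paper is its definition of knockoffs, which drops the exchangeability required by Candès et al. (2018). The guarantees for the VD test are the same under both definitions. We ask how far these guarantees can be improved by any test, and whether the answer depends on the definition.

Let us state the problem formally. Let $\boldsymbol X=(X_1,\dots,X_p)$ with $p>d$. Write $T=X_1$ for the feature of interest, $\widetilde T$ for its knockoff, and $Z=(X_2,\dots,X_d)$. We observe $n$ independent copies of $(\boldsymbol X,\widetilde T,Y)$, where
$$
Y=m(T,Z)+\zeta(\boldsymbol X)\,\varepsilon \tag{1}
$$
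and $\varepsilon$ is independent of $(\boldsymbol X,\widetilde T)$ with mean zero and variance one. Up to sign, Chi's signal strength at the break $1/2$ is
$$
\mu=\mathbb E[\Delta\,\zeta^2(\boldsymbol X)],\qquad \Delta=\mathbf 1_{\{T\ge1/2\}}-\mathbf 1_{\{\widetilde T\ge1/2\}}.
$$
We test
$$
H_0:\ \zeta\text{ does not depend on }T\qquad\text{against}\qquad H_1(\rho):\ \zeta\text{ is nondecreasing in }T\text{ and }\mu\ge\rho. \tag{2}
$$
As in Theorems 1 and 5 of Chi (2022), $\zeta$ may depend on the other features in any way, and the test receives the knockoffs without being told how they were generated.

Those theorems give a valid level when $\sqrt nB_1\to0$, where $B_1$ is the mean squared error of the centering. They give power when $\mu$ dominates $B_1+n^{-1/2}\log n$. Over $\beta$-Hölder means, $B_1$ is at least of order $n^{-2\beta/(d+2\beta)}$ (Stone, 1982), so the level guarantee can hold uniformly only if $d<2\beta$.

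We work with $\beta\le1$, bounded fourth moments, and a density of $(T,\widetilde T,Z)$ that is bounded above and below. If $d\le4\beta$, the smallest detectable $\rho$ is of order $n^{-1/2}$. If $d>4\beta$, its exponent of decay is as follows.

| Information available to the test | Exponent |
|---|---|
| Coordinate-wise knockoff | $\frac{2\beta}{d}$ |
| Exchangeable knockoff, $d\ge4\beta+3$ | $\frac{4\beta}{d+1+4\beta}$ |
| Exchangeable knockoff, $4\beta<d<4\beta+3$ | between $\max\{\frac{5\beta}{2d+2\beta},\frac{4\beta}{d+1+4\beta}\}$ and $\frac{3\beta}{d+2\beta}$ |
| Distribution of $(\boldsymbol X,\widetilde T)$ known | $\frac{4\beta}{d+4\beta}$ |

The three kinds of information are strictly ordered for every $d>4\beta$. For a Lipschitz mean of ten features the exponents are $1/5$, $4/15$ and $2/7$, whereas the exponent of $B_1$ is at most $1/6$. The first row remains true when the features of the mean are unknown, provided $p\ge2d$, $\log p=n^{o(1)}$, and the density condition holds for every candidate set. The first three rows are our contribution. The last is the familiar rate for quadratic functionals and serves as a benchmark.

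Related work on the effect of a rough mean mostly concerns variance estimation. The rate $n^{-2\beta/d}$ arises on a fixed grid (Wang et al., 2008; Cai et al., 2009). Under a random design, close pairs of observations improve it to $n^{-4\beta/(d+4\beta)}$ for a constant variance (Robins et al., 2008; Shen et al., 2020). Aronow and Lopatto (2026) show that the latter rate is minimax for $\beta\le1$ and $d>4\beta$ under an unknown rough density, and they find the exponent for $\beta>1$; see also Dobriban et al. (2026). Kotekal and Kundu (2025) obtain minimax rates for testing constancy of the variance on a one-dimensional grid. None of these problems involves knockoffs or a variance function that is unknown under the null. To our knowledge, a gap in minimax rate between the two definitions of knockoffs has not been shown before.

Several of our tools are borrowed. Products of two nearest neighbor differences appear in Liitiäinen et al. (2010) and in double cross-fitting (Newey and Robins, 2018; McClean et al., 2024). Our pair statistic adapts that of Robins et al. (2008). Matching power sums of cell probabilities is a standard device in distribution testing (Raskhodnikova et al., 2009). Aronow and Lopatto (2026) perturb a rough design jointly with the mean so that finitely many moments agree, and Shah and Peters (2020) hide a latent variable in a conditioning feature. The new step in our lower bounds is to match the laws of the data while keeping the knockoff identity exact.

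Section 2 introduces the tests, Section 3 analyzes them, and Section 4 gives the lower bounds. All proofs are in the Supplementary Material.

### 1.1 Notation

We write $V=(T,Z)$, $\widetilde V=(\widetilde T,Z)$ and $\boldsymbol X_{-1}=(X_2,\dots,X_p)$. Distances between features are in the maximum norm, and $|D|$ is the volume of a set $D$. An $h$-grid is the partition of a unit cube into cubes of side $h$, where $1/h$ is an even integer. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $p$.

## 2 Hypothesis testing procedures

### 2.1 Two definitions of knockoffs

**Definition 1** (Chi, 2022). $\widetilde T$ is a *coordinate-wise knockoff* if $(T,\boldsymbol X_{-1})\overset d=(\widetilde T,\boldsymbol X_{-1})$.

**Definition 2.** $\widetilde T$ is an *exchangeable knockoff* if $(T,\widetilde T,\boldsymbol X_{-1})\overset d=(\widetilde T,T,\boldsymbol X_{-1})$.

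In model (1), $\widetilde T$ is automatically independent of $Y$ given $\boldsymbol X$. The first entry of a knockoff vector in the sense of Candès et al. (2018) satisfies Definition 2. Conversely, under Definition 2, $(\widetilde T,\boldsymbol X_{-1})$ is such a vector. Our results for Definition 2 therefore also hold when a complete original knockoff vector is observed.

Both definitions give $\mu=0$ under $H_0$. Exchangeability also allows the observations to be reweighted.

**Lemma 1.** *Let $\widetilde T$ be exchangeable. Let $q=q(T,\widetilde T,Z)$ be bounded and symmetric in $(T,\widetilde T)$, with $q\ge q_0\ge0$ whenever $\Delta\ne0$. Then $\mathbb E[\Delta q\zeta^2]$ is zero under $H_0$ and at least $q_0\mu$ under $H_1(\rho)$.*

A test may thus keep only those observations that happen to have unusually close neighbors, without knowing the probability of that event.

### 2.2 Nearest neighbor tests

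Split the sample into parts $\mathcal X_0,\mathcal X_1,\mathcal X_2$ of size $N=\lfloor n/3\rfloor$. For $k=1,2$, let $\widehat m_k(v)$ be the response of the observation in $\mathcal X_k$ whose $V$ is nearest to $v$, with ties broken by index. Define
$$
U_\omega=\frac1N\sum_{i\in\mathcal X_0}\Delta_i\,\omega(V_i)\,\omega(\widetilde V_i)\,\{Y_i-\widehat m_1(V_i)\}\{Y_i-\widehat m_2(V_i)\}. \tag{3}
$$
For coordinate-wise knockoffs we take $\omega\equiv1$. For exchangeable knockoffs, $\omega(v)$ is the indicator that the cube of an $h$-grid containing $v$ also contains the $V$ of an observation in $\mathcal X_1$.

### 2.3 Pair difference tests

Partition the range of $(T,\widetilde T,Z)$ into congruent boxes $B$, on each of which $\Delta$ has a constant value $\Delta_B$. Let $P_B$ be the probability of $B$, and define
$$
W=\binom n2^{-1}\sum_{i<i'}\sum_Ba_B\,\mathbf 1_{\{\text{observations }i,\,i'\text{ fall in }B\}}\,\frac{(Y_i-Y_{i'})^2}{2}. \tag{4}
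$$
For exchangeable knockoffs, the boxes form an $h$-grid in dimension $d+1$ and $a_B=\Delta_B/|B|$. Matching on the knockoff as well as on $V$ makes the implicit weight symmetric, and it is the source of the term $d+1$ in the rate. For a known distribution, $B$ is a cube of side $h$ for $V$ times a half interval for $\widetilde T$, and $a_B=\Delta_B/P_B$.

All the tests reject for large values, with thresholds given in the proofs.

## 3 Analysis of the tests

Fix $d\ge1$, $\beta\in(0,1]$, $M\ge3$, $0<\underline c<1<\bar c$ and $\alpha\in(0,1/2)$. The following conditions are assumed under both hypotheses.

**Condition 1.** $|m|\le M$, $|m(v)-m(v')|\le M\|v-v'\|^\beta$, $M^{-1}\le\zeta\le M$, and $\mathbb E\varepsilon^4\le M$.

**Condition 2.** $(T,\widetilde T,Z)$ has a density on $[0,1)^{d+1}$ with values in $[\underline c,\bar c]$.

Condition 2 is the density assumption of Example 5 in Chi (2022), imposed only on these $d+1$ variables. It implies Condition 3 of that paper at the break $1/2$.

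Let $\rho_n^{\rm CW}$ be the infimum of those $\rho$ for which some test of (2) has both error probabilities at most $\alpha$, uniformly over all models satisfying Conditions 1–2 and Definition 1. Define $\rho_n^{\rm EX}$ in the same way with Definition 2. Define $\rho_n^{\rm KD}$ like $\rho_n^{\rm CW}$, but allow the test to depend on the distribution of $(\boldsymbol X,\widetilde T)$. Clearly $\rho_n^{\rm EX}$ and $\rho_n^{\rm KD}$ are at most $\rho_n^{\rm CW}$.

In the *unknown-support model*, $Z$ consists of $d-1$ unknown entries of $\boldsymbol X_{-1}$, and Condition 2 holds for every choice of $d-1$ entries.

**Theorem 1.** *Under Conditions 1–2, for all large $n$,*
$$
\rho_n^{\rm CW}\le Cn^{-\min\{1/2,\;2\beta/d\}}.
$$
*In the unknown-support model with $\log p\le cn$, the same bound holds with $n/\log p$ in place of $n$.*

**Theorem 2.** *Under Conditions 1–2 with $d>4\beta$, for all large $n$,*
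$$
\rho_n^{\rm EX}\le C\min\big\{n^{-5\beta/(2d+2\beta)},\ n^{-4\beta/(d+1+4\beta)}\big\}.
$$

Theorem 1 extends root-$n$ detection to $d\le4\beta$, although neither $\widehat m_1$ nor $\widehat m_2$ is consistent. Theorem 2 improves on it for every $d>4\beta$, since then $5\beta/(2d+2\beta)>2\beta/d$.

## 4 Limits on test power

Our main result is that no test can obtain this improvement from coordinate-wise knockoffs.

**Theorem 3.** *Assume Conditions 1–2 and Definition 1, and fix $\epsilon>0$. Every sequence of tests with level $\alpha$ over $H_0$ has worst-case power at most $\alpha+o(1)$ over $H_1(n^{-2\beta/d-\epsilon})$. The same holds in the unknown-support model if $p\ge2d$.*

**Theorem 4.** *Assume Conditions 1–2, Definition 2 and $d>4\beta$. Put*
$$
e=\max\Big\{\frac{3\beta}{d+2\beta},\ \frac{4\beta}{d+1+4\beta}\Big\}.
$$
*Every sequence of tests with level $\alpha$ over $H_0$ has worst-case power at most $\alpha+o(1)$ over $H_1(cn^{-e}/\log^2n)$.*

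The constructions use Gaussian errors and a standard deviation that depends on at most two features. They work however close $\underline c$ and $\bar c$ are to one. For comparison we record the following bounds, whose proof is standard.

**Proposition 1.** *Under Conditions 1–2, for all large $n$, the three separation rates are at least $cn^{-1/2}$. If $d>4\beta$, then*
$$
cn^{-4\beta/(d+4\beta)}/\log^2n\le\rho_n^{\rm KD}\le Cn^{-4\beta/(d+4\beta)}.
$$

The second term in $e$ attains the maximum exactly when $d\ge4\beta+3$, and $e<4\beta/(d+4\beta)$ whenever $d>4\beta$. The table in the Introduction follows.

Let us describe the idea behind Theorems 3–4. We cut the feature space into so many cells that most observations are alone in their cells. For such an observation, a random mean in its cell looks exactly like extra noise. The null model can therefore imitate a variance difference by letting cells with a random mean send their knockoffs preferentially to one side of the break.

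Two observations in the same cell would normally expose this. We prevent it by choosing cell probabilities whose sums differ between the hypotheses but whose power sums of orders $2,\dots,L$ agree. Under Definition 1, all configurations with at most $L$ points per block of cells then have identical laws. Under Definition 2, the imitation fails only near observations for which both $V_i$ and $\widetilde V_i$ have close neighbors. The expected number of these is of order $n^3h^{2d}+n^2h^{d+1}$, which produces the two terms in $e$.

## 5 Discussions

Coordinate-wise knockoffs cost nothing in rate when $d\le4\beta$, and they cost a power of $n$ otherwise. The distinction cannot arise for binary features such as those in Chi's HIV study, because two binary variables with the same conditional law are conditionally exchangeable.

We have not determined the exchangeable exponent for $4\beta<d<4\beta+3$, which for Lipschitz means leaves $d=5$ and $d=6$. We have not determined the subpolynomial factors either. The lower bounds use the freedom of $\zeta$ in the other features, so the rates may change if $\zeta$ is monotone in all of them. Finally, Theorem 2 requires the features of the mean to be known.

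# Supplementary Material

Section A proves the theorems, and Section B proves the lemmas and Proposition 1. We use two elementary facts.

First, suppose that a statistic has standard deviation at most $\varsigma$, mean at most $b$ under $H_0$, and mean at least $q_0\mu-b$ under $H_1(\rho)$. By Chebyshev's inequality, rejection above $b+2\varsigma/\sqrt\alpha$ has both error probabilities at most $\alpha$ once
$$
\rho\ge C(b+\varsigma)/q_0. \tag{A.1}
$$

Second, for covariance matrices $\Sigma,\Sigma'\succeq I$,
$$
\mathrm{KL}\{\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\}\le\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le\tfrac12\|\Sigma-\Sigma'\|_F^2, \tag{A.2}
$$
because the middle expression is the sum of the divergences in both directions.

## A Proof of theorems

### A.1 Proof of Theorem 1

**Lemma 2.** *Let either $\omega\equiv1$ and $h=N^{-1/d}$, or let $\omega$ be the indicator of Section 2.2 with $h\le N^{-1/d}$. Put $\Lambda=Nh^d$ and $q(v,\widetilde v)=\mathbb E[\omega(v)\omega(\widetilde v)]$. Then $c\Lambda^2\le q\le C\Lambda^2$ whenever $\Delta\ne0$, and*
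$$
\big|\mathbb EU_\omega-\mathbb E[\Delta q\zeta^2]\big|\le C\Lambda^2h^\beta N^{-\beta/d},\qquad \operatorname{Var}(U_\omega)\le C\Lambda^2/N.
$$
*For $\omega\equiv1$, the variance bound also holds if $m$ is any function of $\boldsymbol X$ bounded by $M$, and if $\Delta$ is replaced by one.*

Take $\omega\equiv1$. Since $\mu=0$ under $H_0$, the first assertion follows from Lemma 2 and (A.1).

In the unknown-support model, let $U_A$ be this statistic computed with a candidate set $A$ of features. Let $R_A$ be the same statistic with $\Delta$ replaced by one. The fits $\widehat m_1$ and $\widehat m_2$ are independent with a common expectation $\overline m_A$. With $b_A=\mathbb E(m-\overline m_A)^2$ we therefore have
$$
\mathbb ER_A=\mathbb E\zeta^2+b_A,\qquad |\mathbb EU_A-\mu|\le b_A.
$$
For the true set, $b_A\le CN^{-2\beta/d}$ by (B.1) below.

Compute these statistics on $k=\lceil C\log p\rceil$ disjoint groups of size $n'=\lfloor n/k\rfloor$, and take medians across groups. By the inequalities of Chebyshev and Hoeffding, each median is within $C/\sqrt{n'}$ of the corresponding expectation, except with probability $e^{-k/8}$. There are at most $2p^{d-1}$ medians, so all are this accurate with probability at least $1-\alpha$.

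On that event, the set $\widehat A$ minimizing the median of $R_A$ satisfies $b_{\widehat A}\le C(n'^{-2\beta/d}+n'^{-1/2})$. The median of $U_{\widehat A}$ then estimates $\mu$ with an error bound of the same order. Rejecting above this bound proves the second assertion. ∎

### A.2 Proof of Theorem 2

For (3) with the indicator weights, Lemmas 1–2 and (A.1) give
$$
\rho_n^{\rm EX}\le C\big(h^\beta N^{-\beta/d}+N^{-3/2}h^{-d}\big).
$$
Take $h^{d+\beta}\asymp N^{-3/2+\beta/d}$. Since $d>4\beta$, we have $h\le N^{-1/d}$ for large $n$, and the bound becomes $Cn^{-5\beta/(2d+2\beta)}$.

For either version of (4), $|a_B|P_B\le C$ and $\operatorname{Var}(m\mid B)\le M^2h^{2\beta}$. Hence
$$
\mathbb EW=\sum_Ba_BP_B^2\operatorname{Var}(Y\mid B)=\sum_Ba_BP_B\,\mathbb E[\zeta^2\mathbf 1_B]+O(h^{2\beta}). \tag{A.3}
$$
The kernel of $W$ has second moment at most $C\sum_Ba_B^2P_B^2\le C/|B|$. Its conditional expectation given one observation has second moment at most $C$. Hoeffding's variance formula gives
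$$
\operatorname{Var}(W)\le C/n+C/(n^2|B|). \tag{A.4}
$$

In the exchangeable version, the main term in (A.3) is $\mathbb E[\Delta q\zeta^2]$ with $q=P_B/|B|$ on $B$. This weight is symmetric and at least $\underline c$. Lemma 1 and (A.1) yield
$$
\rho_n^{\rm EX}\le C\big(h^{2\beta}+n^{-1/2}+n^{-1}h^{-(d+1)/2}\big).
$$
Taking $h\asymp n^{-2/(d+1+4\beta)}$ completes the proof. ∎

### A.3 The priors for Theorems 3 and 4

We index the null by $\gamma=1$ and the alternative by $\gamma=-1$. Fix $u>1/d$ and an even integer $L$ with $(ud-1)L/2>ud$. Put
$$
h=\frac1{2\lceil n^u/2\rceil},\qquad \delta=\frac{h^{2\beta}}{\log^2n}.
$$
Constants may now depend on $u$ and $L$. A *label* is a triple $a=(\xi,w,\eta)\in\{-1,1\}^3$, and a *name* is a pair $(a,l)$ with $1\le l\le L$.

**Lemma 3.** *For every $\epsilon_0\in(0,1)$ there are $\tau\in(0,1)$, numbers $b_2,\dots,b_L$, and numbers $x^\gamma_{a,l}$ with $|8Lx^\gamma_{a,l}-1|\le\epsilon_0$, such that for all $a$ and $\gamma$,*
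$$
\sum_lx^\gamma_{a,l}=\pi_\gamma(a):=\frac{(1+\gamma\tau\xi)(1+\tau\eta)}8,\qquad \sum_l(x^\gamma_{a,l})^k=b_k\quad(2\le k\le L).
$$

Under $\pi_\gamma$, the signs $\xi,w,\eta$ are independent with means $\gamma\tau,0,\tau$.

**Cells.** Call the cubes of the $h$-grid of $[0,1)^d$ *blocks*. Cut each block in the $T$ direction into $8L$ congruent *cells*. Assign the $8L$ names to these cells by a uniformly random bijection, independently across blocks. On a cell named $(a,l)$, put $r=8Lx^\gamma_{a,l}$. The *core* of a cell is the concentric box with half its side lengths.

The function $r(V)r(\widetilde V)$ is a density for $(T,\widetilde T,Z)$. Under it, the blocks of $V$ and $\widetilde V$ and their relative positions within cells are distributed as under the uniform density. Given these, their names are independent with probabilities $x^\gamma_{a,l}$.

**Design.** Write $(\xi,w,\eta)$ and $(\widetilde\xi,\widetilde w,\widetilde\eta)$ for the labels of $V$ and $\widetilde V$. Let $s,\widetilde s\in\{-1,1\}$ be the signs of $T-1/2$ and $\widetilde T-1/2$. Let $\kappa>0$ be a small constant and $\theta_\gamma=(1-\gamma)\kappa\tau$.

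For Theorem 3, let $\mathsf A$ be the indicator that $V$ and $\widetilde V$ both lie in cores, and put
$$
H_\gamma(\nu)=\kappa\{\xi(\nu-w)\widetilde s+\gamma\tau\nu s\},\qquad \nu=\pm1.
$$
For Theorem 4, let $\mathsf A$ be the indicator that both lie in cores and $s\ne\widetilde s$, and put
$$
H_\gamma(\nu)=\kappa\xi\{(\nu-w)\widetilde s+ws(1-\widetilde\eta/\tau)\}+\kappa\widetilde\xi\{(\nu-\widetilde w)s+\widetilde w\widetilde s(1-\eta/\tau)\}.
$$
An observation with $\mathsf A=1$ is called *active*. Introduce a type $\sigma\in\{-1,0,1\}$, and give $(T,\widetilde T,Z,\sigma)$ the density
$$
r(V)r(\widetilde V)\times
\begin{cases}\frac12[1+\mathsf A\{H_\gamma(\sigma)-\theta_\gamma\}],&\sigma=\pm1,\\ \mathsf A\theta_\gamma,&\sigma=0.\end{cases} \tag{A.5}
$$

Summing over $\sigma$ gives $r(V)r(\widetilde V)(1+\mathsf A\overline H)$, where $\overline H=\{H_\gamma(1)+H_\gamma(-1)\}/2$. Every term of $\overline H$ contains $w$ or $\widetilde w$, and so averages to zero over the labels. Thus (A.5) has total mass one, and the blocks and relative positions keep their uniform law. Choosing first $\epsilon_0$ and then $\kappa$ small makes (A.5) nonnegative and gives Condition 2.

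Divide $[0,1)$ into $3n^3$ equal intervals and allocate $n^3$ of them to each type, uniformly at random. Given $(T,\widetilde T,Z,\sigma)$, let $X_{d+1}$ be uniform on the intervals of type $\sigma$. Any remaining features are independent and uniform. For each allocation, $\sigma$ is a function of $X_{d+1}$.

**The knockoff identity.** It suffices to check the identity for fixed $(Z,\sigma)$. For Theorem 4, (A.5) is symmetric in $(T,\widetilde T)$, so Definition 2 holds.

For Theorem 3, (A.5) is symmetric when $\sigma=0$. Let $\sigma=\pm1$, and fix a point $v$ with sign $s_v$. If $v$ is not in a core, the densities of $(V,\sigma)$ and $(\widetilde V,\sigma)$ at $v$ both equal $r(v)/2$. If $v$ is in a core, both equal
$$
\tfrac12r(v)\big\{1+\tfrac12(\kappa\gamma\tau\sigma s_v-\theta_\gamma)\big\}.
$$
Indeed, cores occupy half of each cell in the $T$ direction. When $\widetilde T$ is integrated out, $\widetilde s$ averages to zero. When $T$ is integrated out, $s$ and $\xi w$ average to zero and $\xi$ averages to $\gamma\tau$. Hence Definition 1 holds exactly for every realization of the prior.

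**Response.** Put $\nu=\sigma$ if $\sigma\ne0$ and $\nu=s$ if $\sigma=0$. Let $\zeta^2=1+\delta\mathbf 1_{\{\nu=1\}}$ and $\varepsilon\sim\mathcal N(0,1)$.

For $\gamma=1$, type zero has probability zero. We set $\zeta=1$ on its intervals, and $H_0$ holds. For $\gamma=-1$, $\zeta$ is nondecreasing in $T$. The types $\pm1$ contribute nothing to $\mu$, by the knockoff identity, and type zero gives
$$
\mu=2^{-(d+3)}\theta_{-1}\delta=c\,\delta. \tag{A.6}
$$

Let $\varphi:[0,1)^d\to[0,1]$ have the same shape in every cell, equal one on cores, vanish on cell boundaries, and be $C/h$-Lipschitz. On a cell with second label entry $w$, put $m=\sqrt\delta\,\mathbf 1_{\{w=1\}}\,g\,\varphi$, with an independent standard normal $g$ for each cell.

The Hölder constant and the supremum of $|m|$ are at most $C\max|g|/\log n$, which tends to zero in probability. Condition 1 thus holds with prior probability $1-o(1)$. It is therefore enough to show that the two prior mixtures of the sample distribution have total variation distance $o(1)$.

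### A.4 Proof of Theorem 3

Steps 1 and 2 apply to both constructions.

**Step 1: reduction to a graph.** The $n$ values of $X_{d+1}$ fall in distinct intervals, except with probability at most $1/n$. On that event, after averaging over the allocation, their conditional law does not depend on the types or on the other data. We may discard them at a cost of $O(1/n)$ in total variation.

Call $V_i$ the *tail* and $\widetilde V_i$ the *head* of observation $i$, and call both *endpoints*. Let $\mathcal G$ record the block and the relative position within its cell of every endpoint. The law of $\mathcal G$ does not depend on $\gamma$. It determines all $\mathsf A_i,s_i,\widetilde s_i,\varphi(V_i)$, as well as a multigraph whose vertices are the blocks and whose edges are the observations.

A block with more than $L$ endpoints is touched by at least $L/2$ observations. Hence
$$
\mathbb P(\text{some block has more than }L\text{ endpoints})\le h^{-d}(2nh^d)^{L/2}\to0. \tag{A.7}
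$$
We condition on a value of $\mathcal G$ outside this event.

By (A.5), the two names and the value $\nu_i$ are independent across observations, with probabilities
$$
\tfrac12\,x^\gamma_{a,l}\,x^\gamma_{\widetilde a,\widetilde l}\,K_i,\qquad K_i=1+\mathsf A_i\{H_\gamma(\nu_i)+\theta_\gamma\nu_is_i\}.
$$
These probabilities do not involve the bijections. Let $\mathcal P$ be the partition of the endpoints by cell. Because the bijections are uniform, given $\mathcal P$ the occupied cells of each block are a uniformly random choice of distinct cells, independent of the names and responses. It remains to compare the laws of $(\mathcal P,\boldsymbol Y)$, and these factorize over the connected components of the multigraph.

Given the names and the $\nu_i$, the response vector is $\mathcal N(0,\Sigma)$ with
$$
\Sigma_{ii'}=\mathbf 1_{\{i=i'\}}\big(1+\delta\mathbf 1_{\{\nu_i=1\}}\big)+\delta\,\mathbf 1_{\{w_i=1\}}\,\varphi(V_i)\varphi(V_{i'})\,\mathbf 1_{\{V_i,V_{i'}\text{ in the same class of }\mathcal P\}}. \tag{A.8}
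$$

**Step 2: inclusion–exclusion.** Fix a component. All partitions below are partitions of its endpoints that refine the partition by block. For labels $\boldsymbol a=(a_j)$ of the endpoints, sum $\prod_jx^\gamma_{a_j,l_j}$ over all $(l_j)$ for which the names are constant on each class of a partition $\mathcal Q$. By Lemma 3, the result is
$$
F_\gamma(\mathcal Q,\boldsymbol a)=\prod_{\{j\}\in\mathcal Q}\pi_\gamma(a_j)\prod_{Q\in\mathcal Q,\ \#Q\ge2}b_{\#Q}\,\mathbf 1_{\{\boldsymbol a\text{ is constant on }Q\}}.
$$
By Möbius inversion, the sum over those $(l_j)$ that give exactly the partition $\mathcal P$ is a linear combination of the $F_\gamma(\mathcal Q,\boldsymbol a)$ with $\mathcal Q$ coarser than or equal to $\mathcal P$. The coefficients depend only on $(\mathcal P,\mathcal Q)$. The joint law of the partition and the responses is therefore a fixed linear combination of the measures
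$$
\mathcal M_\gamma(\mathcal P,\mathcal Q)=\sum_{\boldsymbol a,\boldsymbol\nu}F_\gamma(\mathcal Q,\boldsymbol a)\Big(\prod_i\frac{K_i}2\Big)\,\mathcal N(0,\Sigma). \tag{A.9}
$$

Call an endpoint *free* if it is a singleton of $\mathcal Q$. It is then also a singleton of $\mathcal P$. The weights of the other classes depend neither on $\gamma$ nor on their labels. Since $K_i$ is multilinear in the signs, two rules simplify (A.9).

- **(R1)** The label of a free head enters only through its own $K_i$. Summing it out replaces $(\widetilde\xi,\widetilde w,\widetilde\eta)$ by $(\gamma\tau,0,\tau)$.
- **(R2)** At a free tail, summing out $(\xi,\eta)$ replaces them by $(\gamma\tau,\tau)$ and leaves $w$ uniform. If the observation is active, then $\varphi(V_i)=1$, and (A.8) is unchanged when $w_i$ and $\nu_i$ are interchanged. No other factor involves these two signs. We may thus delete from $K_i$ any multiple of $\nu-w$ whose coefficient does not involve $(\nu,w)$.

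**Step 3: cancellation.** In the construction for Theorem 3, an inactive observation has $K_i=1$, and an active one has
$$
K_i=1+\kappa\{\xi(\nu-w)\widetilde s+\tau\nu s\} \tag{A.10}
$$
under both hypotheses. This factor does not involve the label of the head. If the tail is free, (R2) reduces it to $1+\kappa\tau\nu s$.

After these reductions, nothing in (A.9) depends on $\gamma$. The conditional laws are equal, so by (A.7) the total variation distance tends to zero. By (A.6), the signal is of order $n^{-2\beta u}/\log^2n$. Since $u>1/d$ is arbitrary, the first assertion follows.

For the unknown-support model, replace the feature carrying the type by $d$ features in $[0,1)$, chosen uniformly subject to their sum modulo one being equal to it. Any $d-1$ of them are uniform and independent of $(T,\widetilde T,Z)$, so Condition 2 holds for every candidate set. They carry no information beyond their sum, and the argument is unchanged. ∎

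### A.5 Proof of Theorem 4

Take $u=\max\{3/(2d+4\beta),\,2/(d+1+4\beta)\}$. Then $u>1/d$ because $d>4\beta$, and $2\beta u=e$. We use Steps 1 and 2 above. Call an edge *heavy* if it joins two distinct blocks, each of which contains another endpoint.

**Components without a heavy edge.** An active edge joins distinct blocks, because $s\ne\widetilde s$. In such a component it therefore has a free endpoint for every $\mathcal Q$.

If its head is free, (R1) gives
$$
K_i\ \longrightarrow\ 1+\kappa\{\xi(\nu-w)\widetilde s+\gamma\tau\nu s+(1-\gamma)\tau\nu s\},
$$
which is (A.10). If the tail is also free, this reduces further to $1+\kappa\tau\nu s$.

If only the tail is free, the substitution in (R2) gives
$$
1+\kappa\{\gamma\tau(\nu-w)\widetilde s+\gamma\tau ws-\gamma\widetilde\eta ws+\widetilde\xi(\nu-\widetilde w)s+(1-\gamma)\tau\nu s\}.
$$
Deleting multiples of $\nu-w$ leaves
$$
1+\kappa\{\tau\nu s+\widetilde\xi(\nu-\widetilde w)s-\gamma\widetilde\eta ws\}.
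$$

Now $\gamma$ and the labels $\eta$ of the non-singleton classes occur in (A.9) only through the products $\gamma\eta$. These labels are summed with equal weights, so the substitution $\eta\mapsto\gamma\eta$ removes $\gamma$. The component has the same law under both hypotheses.

**Components with a heavy edge.** We first show that the law of $\mathcal P$ does not depend on $\gamma$. Integrating out the responses and summing over $\boldsymbol\nu$ in (A.9) replaces $K_i/2$ by $1+\mathsf A_i\overline H$. This expression is free of $\gamma$, and it involves the first two entries of each label only through their product. The substitution $(\xi,w)\mapsto(\gamma\xi,\gamma w)$ at all endpoints leaves it unchanged and removes $\gamma$ from $F_\gamma$.

Given $\mathcal P$, both response laws are mixtures of Gaussian laws of the form (A.8). Two such covariance matrices differ in at most $L$ entries per row, each by at most $2\delta$. By (A.2) and joint convexity of KL, a component with $k$ edges contributes at most $2Lk\delta^2$ to the divergence.

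**Counting.** Let $J$ be the number of heavy edges. Suppose that a block has at least two endpoints and meets no heavy edge. Then all its edges are loops or lead to otherwise empty blocks, and they form a whole component. Consequently, in a component with a heavy edge, every edge shares a block with some heavy edge. These components contain at most $2LJ$ edges in total, and the conditional divergence is at most $4L^2\delta^2J$.

An edge is heavy only if two further observations touch its two blocks, or one further observation touches both. Hence $\mathbb EJ\le C(n^3h^{2d}+n^2h^{d+1})$. By (A.7) and the inequalities of Pinsker and Jensen,
$$
\mathrm{TV}\le o(1)+C\delta\,(n^3h^{2d}+n^2h^{d+1})^{1/2}\le o(1)+C/\log^2n,
$$
where the last step uses $h\le n^{-u}$. By (A.6), the signal is at least $cn^{-e}/\log^2n$. ∎

## B Proofs of the lemmas and Proposition 1

### B.1 Proof of Lemma 1

Interchanging $T$ and $\widetilde T$ preserves $q$ and changes the sign of $\Delta$. Therefore
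$$
\mathbb E[\Delta q\zeta^2]=\tfrac12\,\mathbb E\big[q\,\Delta\{\zeta^2(T,\boldsymbol X_{-1})-\zeta^2(\widetilde T,\boldsymbol X_{-1})\}\big].
$$
The factor multiplying $q$ vanishes under $H_0$ and is nonnegative under $H_1(\rho)$. Taking $q\equiv1$ shows that its expectation is $2\mu$. ∎

### B.2 Proof of Lemma 2

Let $d_k(v)$ be the distance from $v$ to its nearest neighbor in $\mathcal X_k$. Condition 2 gives $\mathbb P\{d_k(v)>t\}\le\exp(-\underline cNt^d)$. If $v$ and $v'$ have the same nearest neighbor, one of them is at distance at least $\|v-v'\|/2$ from it. Integrating these tail bounds gives
$$
\mathbb E\,d_k(v)^\beta\le CN^{-\beta/d},\qquad \int\mathbb P(v,v'\text{ have the same nearest neighbor in }\mathcal X_k)\,dv'\le C/N. \tag{B.1}
$$

For indicator weights and $\Delta\ne0$, the points $v$ and $\widetilde v$ lie in distinct cubes. A union bound gives $q\le C\Lambda^2$. Requiring one half of $\mathcal X_1$ to hit the first cube and the other half to hit the second gives $q\ge c\Lambda^2$.

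Let $V'$ and $V''$ be the nearest neighbors of $V$ in $\mathcal X_1$ and $\mathcal X_2$. The errors are independent and centered, so
$$
\mathbb EU_\omega-\mathbb E[\Delta q\zeta^2]=\mathbb E\big[\Delta\,\omega(V)\omega(\widetilde V)\{m(V)-m(V')\}\{m(V)-m(V'')\}\big].
$$
For indicator weights, $\omega(V)=1$ implies $d_1(V)\le h$. The bias bound follows in both cases from (B.1) and the independence of the three parts.

Next, $\mathbb E\operatorname{Var}(U_\omega\mid\mathcal X_1,\mathcal X_2)\le C\,\mathbb E[|\Delta|q]/N\le C\Lambda^2/N$. The conditional mean of $U_\omega$ is the integral, over a fresh $(\boldsymbol X,\widetilde T)$, of
$$
\Delta\,\omega(V)\omega(\widetilde V)\big[\zeta^2+\{m-\widehat m_1(V)\}\{m-\widehat m_2(V)\}\big].
$$
Given all features, the bracket has bounded second moment. Suppose that resampling one observation changes the integrand only when $(T,\widetilde T,Z)$ lies in a set $D$ determined by the features. By Minkowski's inequality, the change in the integral then has second moment at most $C\,\mathbb E|D|^2$.

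For the $l$th observation of $\mathcal X_2$, take $D=D_l\cup D_l'$. Here $D_l$ is the set on which $\Delta\omega(V)\omega(\widetilde V)\ne0$ and $l$ is the nearest neighbor of $V$, and $D_l'$ is the same set after resampling. By (B.1), $\sum_l\mathbb E|D_l|^2\le C\Lambda^2/N$. The same argument applies to $\mathcal X_1$ when $\omega\equiv1$.

For indicator weights, resampling an observation of $\mathcal X_1$ matters only if $V$ or $\widetilde V$ is within distance $h$ of its old or new position. Then $|D|\le Ch^d$, and the total contribution is at most $CNh^{2d}=C\Lambda^2/N$.

The Efron–Stein inequality now gives the variance bound. The argument used only the boundedness of $m$ and, for $\omega\equiv1$, of $\Delta$. ∎

### B.3 Proof of Lemma 3

Choose distinct numbers $x_1,\dots,x_L$ with sum $1/8$ and $|8Lx_l-1|\le\epsilon_0/2$, and put $b_k=\sum_lx_l^k$. The map from $(x_l)$ to its first $L$ power sums has Jacobian matrix $(kx_l^{k-1})_{k,l}$, which is invertible by Vandermonde's formula. By the inverse function theorem, the first power sum can be moved to any value near $1/8$ while the others stay fixed and the $x_l$ change arbitrarily little. Since $\pi_\gamma(a)\to1/8$ as $\tau\to0$, every sufficiently small $\tau>0$ works. ∎

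### B.4 Proof of Proposition 1

In the known-distribution version of (4), the main term of (A.3) is exactly $\mu$, and $|B|=h^d/2$. The upper bound follows from (A.1) and (A.4) with $h\asymp n^{-2/(d+4\beta)}$.

For the lower bounds, let all features and $\widetilde T$ be independent and uniform, and let the errors be Gaussian. Take the alternative $m=0$, $\zeta^2=1+\delta T^2$, for which $\mu=\delta/8$. By (A.2), its divergence from the null $m=0$, $\zeta=1$ is at most $n\delta^2/2$. This gives the bound $cn^{-1/2}$ for all three rates.

Now let $h\asymp n^{-2/(d+4\beta)}$ and $\delta=h^{2\beta}/\log^2n$. For $k\in\{0,\dots,1/h\}^d$ put
$$
\varphi_k(v)=\prod_{l=1}^d\cos\{\pi(v_l/h-k_l)/2\}\,\mathbf 1_{\{|v_l/h-k_l|\le1\}},
$$
so that $\sum_k\varphi_k^2=1$. Under the null, take $\zeta=1$ and $m=\sqrt\delta\,T\sum_kg_k\varphi_k(V)$ with independent standard normal $g_k$. As in Section A.3, Condition 1 holds with prior probability $1-o(1)$.

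Given the features, the covariance matrices of the responses under the two hypotheses have the same diagonal. Their other entries differ by at most $\delta$, and only when $\|V_i-V_{i'}\|\le2h$. By (A.2), the expected divergence is at most $C\delta^2n^2h^d\to0$, which proves the remaining bound. ∎
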